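# Stable sampling rates and the optimal number of measurements in infinite-dimensional compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the framework of Adcock and Hansen, a signal with $s$ nonzero coefficients among the first $M$ elements of one orthonormal basis is recovered from a few of its coefficients in another. The problem is easy to discretize when the $N\times M$ sections of the change of basis matrix approach an isometry quickly, say with error $\mathcal O((M/N)^a)$. We determine, up to constants, the smallest number of nonadaptive samples compatible with each rate $a>0$. We assume that the bases satisfy a Bernstein inequality, that $M/s$ is large, and that recovery is locally stable in $l^1$.

The answer jumps at $a=1$. If $a>1$, every such pair of bases needs at least a constant times $s\log^2(M/s)/\log\log(M/s)$ samples, whatever the sampling set and the decoder, and some pair attains this bound. If $a\le1$, some pair attains the finite-dimensional optimum $s\log(M/s)$, although no pair does so by sampling from a nonincreasing density. For Fourier samples and Haar wavelets on an interval, the lower bound improves to $s\log^2(M/s)$.

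## 1 Introduction

In finite dimensions the cost of compressed sensing (CS) is known: stable recovery of $s$-sparse vectors in $\mathbb C^M$ takes on the order of $s\log(eM/s)$ linear measurements [12, 13, 15]. Adcock & Hansen [3] extended CS to separable Hilbert spaces. Their measurements are rows of a fixed infinite matrix $U$, which changes coordinates from a reconstruction basis to a sampling basis. A coefficient sequence $y$ is recovered from the samples indexed by $\Omega\subset\mathbb N$ by solving

$$\inf_{\eta\in l^1(\mathbb N)}\|\eta\|_{l^1}\quad\text{subject to}\quad P_\Omega U\eta=P_\Omega Uy. \tag{1.1}$$

The sample counts in [3, Theorems 1.1 and 7.3] are proportional to the sparsity times one logarithm. However, the factor of proportionality grows with the bandwidth. For Fourier samples and wavelets, later work reduced this factor to a second logarithm (see §1.2). Can it be removed by a better choice of samples, decoder or bases?

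The difficulty is that one matrix must serve every $s$ and $M$. We show that the answer depends on the other main ingredient of [3], namely

$$C_{N,M}=\|P_M-P_MU^*P_NUP_M\|=\|P_N^\perp UP_M\|^2 .$$

This quantity defines the stable sampling rate, and the balancing property requires it to be small. Rapid decay of $C_{N,M}$ therefore helps discretization. It turns out to obstruct subsampling.

**Theorem 1.1.** *Consider unitary matrices $U$ that satisfy, for some constant $A$, the Bernstein inequality (3.2) and the bound $C_{N,M}\le A(M/N)^a$ for all $N\ge M$. Let $m_U(s,M)$ be the least expected number of samples needed for locally stable recovery (Definition 3.2). The following hold for $M\ge2^{20}s$, with constants independent of $s$ and $M$.*

*(i) If $a>1$, then every such $U$ satisfies*

$$m_U(s,M)\gtrsim s\,\frac{\log^2(M/s)}{\log\log(M/s)},$$

*and there is one such $U$ that satisfies the reverse inequality for all these $s$ and $M$.*

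*(ii) If $0<a\le1$, then there is one such $U$ with $m_U(s,M)\asymp s\log(M/s)$ for all these $s$ and $M$.*

**Remark 1.1** Our notion of stability is nonuniform in the sparse vector. It is supplied by the dual certificates used to prove [3, Theorem 7.3] (see Proposition 3.3). The lower bound in (i) also holds for exact recovery of all sparse vectors by (1.1). We make no claim about exact recovery of a single vector without stability.

### 1.1 An example

The model problem of [3] asks how many Fourier samples are needed to recover a function that is sparse in the Haar basis. Here the stable sampling rate is linear [4], and $C_{N,M}$ decays at the critical rate $M/N$. Nonetheless, Theorem 4.4 shows that stable recovery needs $\gtrsim s\log^2(M/s)$ Fourier coefficients for large $M/s$, however they are chosen. The same holds for sufficiently smooth wavelets in any dimension.

### 1.2 Relation to other work and contributions

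Multilevel and variable density sampling give sufficient conditions in terms of local coherences [1, 5, 6, 16]. For ordinary sparsity in wavelets, the variable density estimates contain one logarithm from summing the squared local coherences, and at least one more from the probabilistic argument. The effect of such factors on wavelet approximation is studied in [2].

The closest earlier work on arbitrary pairs of bases is that of Jones, Adcock & Hansen [14]. They show that the squared coherence of the rows beyond the $N$th cannot decay like $N^{-\alpha}$ with $\alpha>1$, and that one-dimensional Fourier–wavelet matrices attain $\alpha=1$. This limits what coherence estimates can prove, but gives no lower bound on the number of samples.

Lower bounds of order $s\log(M/s)$ hold for arbitrary measurements [11, 12]. Stronger obstructions are known for particular systems. Błasiok et al. [8] find an additional logarithm for uniform recovery from uniformly random rows of the Walsh matrix. Siegel [18] separates the Fourier sampling numbers of certain Besov classes from their Gelfand widths. To our knowledge, Theorem 1.1 is the first bound above the finite-dimensional one that covers a general class of bases and every sampling set.

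Several tools are borrowed. Packing in a quotient norm comes from [12], and (3.2) plays the role of the quotient property of [19]. The constructions use Kashin subspaces [15] and the passage from concentration to restricted isometry in [7]. The new ingredients are the localization of the packing argument to a few scales and the two unitary matrices that make it sharp.

## 2 Why should a good discretization cost samples?

This section is motivation only. Divide the coefficients into dyadic levels. If $U$ is block diagonal, then its uneven sections are exact isometries, but each sample sees only one level. All $s$ nonzero coefficients may lie in any one of about $\log(M/s)$ levels. Each level thus needs its own samples, and the total is of order $s\log^2(M/s)$.

To do better, a sample must serve several levels. A row with index about $N$ that is spread evenly over the first $N$ columns has energy $M/N$ in the first $M$ columns. It therefore forces $C_{N,M}\gtrsim M/N$, which explains the threshold $a=1$.

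When $a>1$, a row sees the coarser levels only faintly, and a small perturbation at its own level can hide them. A carefully designed row can tolerate attenuation by a power of $\log(M/s)$. It can then serve about $\log\log(M/s)$ levels, which explains the denominator in Theorem 1.1.

## 3 Notation and definitions

### 3.1 Notation

We write $\|\cdot\|$ for the $l^2$ norm and the operator norm, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The coordinate projection onto $\Gamma\subset\mathbb N$ is $P_\Gamma$, and $P_N=P_{\{1,\dots,N\}}$. The *levels* are

$$I_{-1}=\{1\},\qquad I_l=\{2^l+1,\dots,2^{l+1}\},\quad l\ge0.$$

We put $Q_l=P_{I_l}$ and $h_l=Q_lh$. A vector is *$(s,M)$-sparse* if it has at most $s$ nonzero entries, all in $\{1,\dots,M\}$. The $l^1$ distance from $y$ to such vectors is $\sigma_{s,M}(y)$. Implied constants never depend on $s$, $M$ or a level. For finite $\Omega$ and $y\in l^1(\mathbb N)$, problem (1.1) has a minimizer [3, Lemma 9.4].

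### 3.2 Key definitions

**Definition 3.1.** *For $a>0$ and $A\ge1$, the class $\mathcal U(a,A)$ consists of the unitary operators $U$ on $l^2(\mathbb N)$ such that*

$$C_{N,M}\le A(M/N)^a,\qquad N\ge M\ge1, \tag{3.1}$$

$$\|U^*P_Nv\|_{l^1}\le A\sqrt N\,\|v\|,\qquad N\ge1,\ v\in l^2(\mathbb N). \tag{3.2}$$

Condition (3.1) bounds the stable sampling rate of [3] by $\Theta(M;\theta)\lesssim M(1-\theta^2)^{-1/a}$. Condition (3.2) is a Bernstein inequality for the span of the first $N$ sampling vectors. Since

$$\|U^*P_Nv\|_{l^1}\le\sum_l|I_l|^{1/2}\,\|Q_lU^*P_N\|\,\|v\|, \tag{3.3}$$

it holds, with a suitable constant, whenever $U^*$ satisfies (3.1) with an exponent greater than one.

Fix a constant $\kappa\ge8$ for the rest of the paper.

**Definition 3.2.** *A scheme consists of a random finite set $\Omega\subset\mathbb N$ and, for each of its values, an arbitrary map $D:l^2(\Omega)\to l^1(\mathbb N)$. We call $D$ stable at $x$ if $D(P_\Omega Ux)=x$ and*

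$$\|P_{\operatorname{supp}(x)}^\perp D(P_\Omega Uy)\|_{l^1}\le\kappa\|y-x\|_{l^1}\qquad\text{for all }y\in l^1(\mathbb N). \tag{3.4}$$

*The scheme is $(s,M)$-successful if, for each $(s,M)$-sparse $x$, the map $D$ is stable at $x$ with probability at least $1/2$. The infimum of $\mathbb E|\Omega|$ over such schemes is $m_U(s,M)$.*

Condition (3.4) controls only the error off the support. It is weaker than local linear stability with constant $\kappa$, as defined in [3, Definition 10.1]. We record two standard ways of obtaining it. The first uses the hypotheses of [3, Proposition 10.4].

**Proposition 3.3.** *Let $U$ be an isometry, let $\Omega$ be finite, and let $D$ select a minimizer $\xi$ of (1.1).*

*(i) Let $x$ have finite support $\Delta$. Suppose that $G=P_\Delta U^*P_\Omega UP_\Delta$ is invertible on $l^2(\Delta)$, and that for some $q>0$ and $\rho\in\operatorname{ran}(U^*P_\Omega)$,*

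$$\|G^{-1}\|\le2/q,\qquad\|P_\Delta\rho-\operatorname{sgn}(x)\|\le q/8,\qquad\|P_\Delta^\perp\rho\|_{l^\infty}\le1/2.$$

*Then $D$ is stable at $x$.*

*(ii) Suppose that*

$$\|P_Mh\|\le\frac{\|h\|_{l^1}}{4\sqrt s}\qquad\text{whenever }h\in l^1(\mathbb N),\ P_\Omega Uh=0. \tag{3.5}$$

*Then $D$ is stable at every $(s,M)$-sparse vector, and every minimizer satisfies*

$$\|\xi-y\|_{l^1}\le4\sigma_{s,M}(y),\qquad y\in l^1(\mathbb N). \tag{3.6}$$

*Proof.* (i) The vector $\rho'=\rho+U^*P_\Omega UP_\Delta G^{-1}(\operatorname{sgn}(x)-P_\Delta\rho)$ equals $\operatorname{sgn}(x)$ on $\Delta$ and is bounded by $3/4$ elsewhere. Hence

$$\|\xi\|_{l^1}-\tfrac14\|P_\Delta^\perp\xi\|_{l^1}\ge\operatorname{Re}\langle\xi,\rho'\rangle=\operatorname{Re}\langle y,\rho'\rangle\ge\|x\|_{l^1}-\|y-x\|_{l^1}.$$

Since $\|\xi\|_{l^1}\le\|x\|_{l^1}+\|y-x\|_{l^1}$, we obtain (3.4) with constant $8$. When $y=x$, invertibility of $G$ then gives $\xi=x$.

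(ii) Let $h=\xi-y$, and let $\Delta$ be the support of a best $(s,M)$-sparse approximation of $y$. Minimality gives $\|h\|_{l^1}\le2\|P_\Delta h\|_{l^1}+2\sigma_{s,M}(y)$, while (3.5) gives $\|P_\Delta h\|_{l^1}\le\|h\|_{l^1}/4$. This proves (3.6). For $(s,M)$-sparse $x$ it follows that $\|\xi-x\|_{l^1}\le5\|y-x\|_{l^1}$. $\square$

## 4 Main results

### 4.1 The lower bound

**Theorem 4.1.** *Let $U\in\mathcal U(a,A)$ and $M\ge2^{20}s$, and consider an $(s,M)$-successful scheme. Suppose that either*

*(i) $a>1$, or*

*(ii) $\mathbb P(k\in\Omega)$ is nonincreasing in $k$.*

*Then, for some $c>0$ depending only on $a$, $A$ and $\kappa$,*

$$\mathbb E|\Omega|\ge c\,s\,\frac{\log^2(M/s)}{\log\log(M/s)}. \tag{4.1}$$

*In case (i), the same bound holds for any fixed finite $\Omega$ such that every $(2s,M)$-sparse $y$ is a minimizer of (1.1).*

Neither the bandwidth of $\Omega$ nor the dependence between its elements is restricted. Case (ii) includes uniform sampling from $\{1,\dots,N\}$ and multilevel sampling with decreasing densities.

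**Remark 4.1** Condition (3.2) is used only to express measurement errors as perturbations of the signal. It can be dropped if the decoder tolerates noise. Specifically, replace (3.4) by

$$\|P_{\operatorname{supp}(x)}^\perp D(P_\Omega Uy+e)\|_{l^1}\le\kappa\Big(\|y-x\|_{l^1}+\sum_i2^{i/2}\|Q_ie\|\Big)$$

for all $y\in\operatorname{ran}(P_M)$ and $e\in l^2(\Omega)$. Then (4.1) holds for successful schemes, in both cases, for every isometry satisfying (3.1). This version applies to the semi-infinite model of [3].

### 4.2 Sharpness

The first construction shows that the condition $a>1$ in case (i) cannot be relaxed.

**Theorem 4.2.** *There exist $U\in\mathcal U(1,2)$ and $C>0$ with the following properties. The $k$th row of $U$ is supported in $\{1,\dots,4k\}$. For all $1\le s\le M$, there is a union of two intervals $\Omega\subset[1,CM]$ such that (3.6) holds and*

$$|\Omega|\le Cs\log(eM/s).$$

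For this matrix the sample count is optimal and the bandwidth is linear in $M$. Moreover, (1.1) reduces exactly to a problem with $\mathcal O(M)$ unknowns. By Theorem 4.1(ii), no nonincreasing sampling density achieves the same count.

The second construction shows that the iterated logarithm in (4.1) cannot be removed.

**Theorem 4.3.** *For every $a>1$ there exist constants $A,C$ and a matrix $U\in\mathcal U(a,A)$ with the following property. Whenever $M\ge16s$, there is a set $\Omega$ such that (3.6) holds and*

$$|\Omega|\le C\,s\,\frac{\log^2(M/s)}{\log\log(M/s)}.$$

### 4.3 Fourier samples and wavelets

Let $\{\chi_i\}_{i\ge0}$ be a standard smooth dyadic partition of unity in frequency, and let $S_i$ be the Fourier multiplier on $\mathbb T^d$ with symbol $\chi_i$. Consider a periodized orthonormal wavelet basis, ordered by scale. Write $x^{(j)}$ for the coefficients of $f$ at scale $j$, counting the constant function in scale $0$. The usual characterization of the Besov space $B^\beta_{1,1}$ reads

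$$\sum_i2^{i\beta}\|S_if\|_{L^1}\asymp\sum_j2^{j(\beta-d/2)}\|x^{(j)}\|_{l^1}. \tag{4.2}$$

It holds for Haar wavelets when $d=1$ and $0<\beta<1$. In any dimension, it holds for $\beta$ near $d/2$ for Daubechies wavelets of sufficiently high order [10, Chapter 3].

**Theorem 4.4.** *Suppose that (4.2) holds for $\beta=d/2$ and $\beta=d/2\pm\delta$, where $\delta>0$. Let $U$ map wavelet coefficients to Fourier coefficients. Then, for $M\ge2^{20+2d}s$,*

$$m_U(s,M)\ge c\,s\log^2(M/s),$$

*where $c>0$ depends only on the basis and $\kappa$.*

## 5 Proofs of the lower bounds

### 5.1 The idea

We show that each level needs many samples in a small neighbourhood of itself, and then add over the levels. For finite $\Omega$, define a norm on $l^2(\Omega)$ by

$$\|v\|_\Omega=\inf\{\|z\|_{l^1}:P_\Omega Uz=v\}.$$

It is finite because $P_\Omega U$ maps the finitely supported vectors onto $l^2(\Omega)$. We use only three of its properties. In the first two, $x$ and $x'$ are $(s,M)$-sparse.

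(N1) $\|P_\Omega Ux\|_\Omega\le\|x\|_{l^1}$.

(N2) If $D$ is stable at $x$ and $x'$, then $\|P_\Omega U(x-x')\|_\Omega\ge\kappa^{-1}\|P_{\operatorname{supp}(x)}^\perp x'\|_{l^1}$.

(N3) Under (3.2), $\|v\|_\Omega\le A2^{(i+1)/2}\|v\|$ for $v$ supported in $\Omega\cap I_i$.

The first is immediate. For (N2), apply (3.4) to $y=x+z$, where $P_\Omega Uz=P_\Omega U(x'-x)$, and note that $D(P_\Omega Uy)=x'$. For (N3), take $z=U^*v$.

If every $(2s,M)$-sparse vector is a minimizer, then $\|P_\Omega U(x-x')\|_\Omega=\|x-x'\|_{l^1}$. Thus the inequality in (N2) holds for all pairs. In the setting of Remark 4.1, all three inequalities hold for the norm

$$\inf\Big\{\|z\|_{l^1}+\sum_i2^{i/2}\|Q_ie\|:P_\Omega UP_Mz+e=v\Big\}.$$

The argument below therefore covers both variants.

### 5.2 The key estimate

Decreasing $s$ by a factor of at most two, we assume in this section that $s$ is a power of two. Call a level $l$ *admissible* if $2^{16}s\le2^l\le M/2$. Divide $I_l$ into $s$ blocks of length $n=2^l/s$. Let $\mathcal X_l$ be the set of vectors that have one entry $\pm1$ in each block and vanish elsewhere. For $x$ uniform in $\mathcal X_l$,

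$$\|x\|_{l^1}=s,\qquad\mathbb E(xx^*)=s2^{-l}Q_l. \tag{5.1}$$

**Proposition 5.1.** *Consider an $(s,M)$-successful scheme, an admissible level $l$ and a set $\Gamma\subset\mathbb N$. Let $d(\Omega,x)$ be the distance in $\|\cdot\|_\Omega$ from $P_\Omega Ux$ to $l^2(\Omega\cap\Gamma)$. Suppose that*

$$\mathbb E\,d(\Omega,x)\le\frac{s}{32\kappa}, \tag{5.2}$$

*where $x$ is uniform in $\mathcal X_l$ and independent of $\Omega$. Then $\mathbb E|\Omega\cap\Gamma|\ge c\,s\log(2^l/s)$, with $c>0$ depending only on $\kappa$.*

*Proof.* Call $(\Omega,x)$ good if $D$ is stable at $x$ and $d(\Omega,x)\le s/(8\kappa)$. By Markov's inequality this has probability at least $1/4$. Hence, with probability at least $1/8$ over $\Omega$, at least one eighth of the vectors in $\mathcal X_l$ are good. Fix such an $\Omega$.

The fraction of $\mathcal X_l$ that shares at least $s/2$ support positions with a given vector is at most $2^sn^{-s/2}$. Since $n\ge2^{16}$, greedy selection gives at least

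$$\tfrac18(\sqrt n/2)^s\ge n^{s/4}$$

good vectors whose supports meet pairwise in fewer than $s/2$ positions. By (N2), their measurement vectors are $s/(2\kappa)$-separated.

Replace each measurement vector by a nearest point of $l^2(\Omega\cap\Gamma)$. These points are $s/(4\kappa)$-separated, and by (N1) they have norm at most $2s$. Comparing volumes in real dimension $2|\Omega\cap\Gamma|$ gives

$$n^{s/4}\le(1+16\kappa)^{2|\Omega\cap\Gamma|}.$$

Take logarithms and then expectations. $\square$

With $\Gamma=\mathbb N$ and the largest admissible level, we recover the usual bound $m_U(s,M)\gtrsim s\log(M/s)$ for $M\ge2^{20}s$. Theorem 1.1 follows from this, Proposition 3.3(ii) and Theorems 4.1–4.3.

### 5.3 The proofs

*Proof of Theorem 4.1.* Put $\mu=\mathbb E|\Omega|$ and $L=\log_2(M/s)\ge20$. We may assume that $\mu\le sL^2$. Fix an admissible level $l$.

**Step I (distant levels).** By (5.1),

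$$2^i\,\mathbb E\|P_{\Omega\cap I_i}Ux\|^2=s2^{i-l}\,\mathbb E\|P_{\Omega\cap I_i}UQ_l\|_{\rm HS}^2. \tag{5.3}$$

Every row of $Q_iUQ_l$ has norm at most $\|Q_iUQ_l\|$. Thus (5.3) is at most $s\mu2^{i-l}\|Q_iUQ_l\|^2$. For $i<l$, this is at most $s\mu2^{-(l-i)}$. For $i>l$, we have

$$\|Q_iUQ_l\|^2\le C_{2^i,2^{l+1}}\le A2^{-a(i-l-1)},$$

so (5.3) is $\lesssim s\mu2^{-(a-1)(i-l)}$.

In case (ii), we also have $\mathbb P(k\in\Omega)\le\mu/k\le\mu2^{-i}$ for $k\in I_i$. For $i>l$, (5.3) is then at most

$$s\mu2^{-l}\|Q_iUQ_l\|_{\rm HS}^2\le s\mu\|Q_iUQ_l\|^2\lesssim s\mu2^{-a(i-l)}.$$

In both cases, therefore, there is a $\gamma>0$ depending only on $a$ such that

$$2^{i/2}\,\mathbb E\|P_{\Omega\cap I_i}Ux\|\lesssim\sqrt{s\mu}\,2^{-\gamma|i-l|}\le sL\,2^{-\gamma|i-l|}. \tag{5.4}$$

**Step II (summation).** Let $\Gamma_l=\bigcup_{|i-l|\le B}I_i$. For this set, (N3) and (5.4) give

$$\mathbb E\,d(\Omega,x)\le\sum_{|i-l|>B}\mathbb E\|P_{\Omega\cap I_i}Ux\|_\Omega\lesssim sL\,2^{-\gamma B}.$$

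Hence (5.2) holds with an integer $B\lesssim\log L$ that does not depend on $l$. Each index belongs to at most $2B+1$ of the sets $\Gamma_l$. Summing Proposition 5.1 over the admissible levels yields

$$(2B+1)\mu\gtrsim s\sum_{j=16}^{\lfloor L\rfloor-1}j\gtrsim sL^2.\qquad\square$$

*Proof of Theorem 4.4.* Consider an admissible level of the form $l=jd$. The set $I_l$ indexes wavelets of scale $j$. Let $f$ have coefficient vector $x\in\mathcal X_l$. Applying (4.2) with $\beta=d/2\pm\delta$ gives

$$2^{id/2}\|S_if\|_{L^1}\lesssim s\,2^{-\delta|i-j|}.$$

The operators $S_i$ are uniformly bounded on $L^1$, and their symbols overlap only for nearby indices. By (4.2) with $\beta=d/2$, the wavelet coefficients of $g=\sum_{|i-j|>B}S_if$ therefore have $l^1$ norm $\lesssim s2^{-\delta B}$.

The Fourier coefficients of $f-g$ are supported in $\Gamma_j=\bigcup_{|i-j|\le B}\operatorname{supp}(\chi_i)$. Thus $d(\Omega,x)\lesssim s2^{-\delta B}$ for every $\Omega$, and (5.2) holds with a constant $B$. The sets $\Gamma_j$ have bounded overlap. Summing Proposition 5.1 over the admissible multiples of $d$ proves the result. $\square$

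## 6 Proofs of sharpness

### 6.1 Two lemmas

The proofs of the following two results are in the Appendix.

**Lemma 6.1.** *Let $W$ be a finite set of levels and put $n=\sum_{l\in W}2^l$. For $l\in W$, let $E_l\subset\mathbb R^{I_l}$ be a subspace of dimension $n_l\ge\max\{m,3\}$. Let $G_l:\mathbb R^m\to E_l$ be independent, uniformly distributed isometries, and let $\Pi$ be the orthogonal projection onto $\bigoplus_lE_l$. Fix a linear map $T:\mathbb R^{2m}\to\mathbb R^m$ with $\|T\|\le1$.*

*With probability at least $1-Ce^{-cm}$, all $h\in\bigoplus_{l\in W}\mathbb R^{I_l}$ and $z\in\mathbb R^{2m}$ with*

$$\sum_{l\in W}\sqrt{n_l/m}\;G_l^*h_l+Tz=0 \tag{6.1}$$

*satisfy*

$$\|\Pi h\|\le\frac{C}{\sqrt m}\Big(\sqrt{\log(en/m)}\,\|h\|_{l^1}+\|z\|_{l^1}\Big).$$

*Here $c,C>0$ are universal.*

The term involving $z$ carries no logarithm. Theorem 4.3 exploits this.

**Lemma 6.2.** *For each $l\ge3$, there are isometries $F_{l,t}:\mathbb R^{2^t}\to\mathbb R^{I_l}$, $0\le t\le l-3$, with mutually orthogonal ranges, such that the following hold for all $h\in\mathbb R^{I_l}$.*

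*(i) We have $F_{l,t}^*h=T_t\zeta$, where $T_t:\mathbb R^{2^{t+1}}\to\mathbb R^{2^t}$ is a fixed linear map of norm one and $\|\zeta\|_{l^1}\le2^{(t+1-l)/2}\|h\|_{l^1}$.*

*(ii) Let $E_l$ be the orthogonal complement of all these ranges, and let $\Pi_l$ be the orthogonal projection onto $E_l$. Then, with a universal constant,*

$$\|h\|\lesssim\|\Pi_lh\|+2^{-l/2}\|h\|_{l^1}.$$

Both matrices constructed below are real. It therefore suffices to estimate real kernel vectors, at the cost of a factor of two. From now on $L=\log_2(4M/s)$.

### 6.2 The critical rate

*Proof of Theorem 4.2.* **Step I (construction).** For each $l\ge0$, independently choose a uniformly random orthonormal basis $\{g_{l,r}\}_{r\le2^l}$ of $\mathbb R^{I_l}$. For each $r$, start at $l=\lceil\log_2r\rceil$ with $w_{l,r}=g_{l,r}$. At all later levels, use the Haar recursion

$$w_{l,r}=\frac{w_{l-1,r}+g_{l,r}}{\sqrt2},\qquad u_{l,r}=\frac{w_{l-1,r}-g_{l,r}}{\sqrt2}.$$

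Let the first row of $U$ be $e_1$. For $l\ge1$ and $r\le2^{l-1}$, let row $2^{l-1}+r$ be $u_{l,r}$. By induction,

$$\text{the first $2^i$ rows and }\{w_{i,r}\}_{r\le2^i}\text{ form an orthonormal basis of }\operatorname{ran}(P_{2^{i+1}}). \tag{6.2}$$

If $x\in\operatorname{ran}(P_{2^{l+1}})$ and $i\ge l$, it follows that

$$\|x\|^2-\|P_{2^i}Ux\|^2=\sum_r|\langle x,w_{i,r}\rangle|^2=2^{l-i}\sum_{r\le2^l}|\langle x,w_{l,r}\rangle|^2\le2^{l-i}\|x\|^2.$$

Thus the rows are complete, $U$ is unitary, and $C_{N,M}\le2M/N$. Row $k$ is supported in $\{1,\dots,4k\}$, which gives (3.2) with $A=2$.

**Step II (the kernel).** For $m=2^t$ and $i\ge t+2$, take

$$\Omega=\{1,\dots,2m\}\cup\{2^{i-1}+1,\dots,2^{i-1}+m\},$$

and suppose that $P_\Omega Uh=0$. By (6.2), $P_{2m}h$ lies in the span of $\{w_{t,r}\}_{r\le m}$. Orthogonality to $u_{t+1,r}$ gives $\langle h,w_{t,r}\rangle=\langle h,g_{t+1,r}\rangle$. Hence

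$$\|P_{2m}h\|\le\|h_{t+1}\|. \tag{6.3}$$

For $r\le m$, the recursion gives

$$2^{(i+1)/2}u_{i,r}=2^{(t+1)/2}w_{t,r}+\sum_{l=t+1}^{i-1}2^{l/2}g_{l,r}-2^{i/2}g_{i,r}.$$

Consequently the vector $(2h_{t+1},h_{t+2},\dots,h_{i-1},-h_i)$ satisfies (6.1) with $E_l=\mathbb R^{I_l}$, $G_le_r=g_{l,r}$ and $T=0$. On the event of Lemma 6.1, (6.3) now yields

$$\|P_{2^{i+1}}h\|\lesssim\sqrt{\frac{i-t}{m}}\,\|h\|_{l^1}. \tag{6.4}$$

**Step III (all $s$ and $M$).** For a large universal $m_0$, we have $\sum_{m\ge m_0}Cme^{-cm}<1$. We may therefore fix the bases so that (6.4) holds simultaneously whenever $m\ge m_0$ and $2\le i-t\le m$.

Given $s\le M$, let $m=2^t$ be the least power of two with $m\ge C_0sL$, where $C_0\ge m_0$. Put $i=\max\{t+2,\lceil\log_2M\rceil\}$. Then $i-t\le L\le m$, so (6.4) implies (3.5) when $C_0$ is large. Finally, $|\Omega|=3m\lesssim sL$ and $\max\Omega\le2^i\lesssim M$. $\square$

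### 6.3 Faster rates

*Proof of Theorem 4.3.* We apply small rotations to a block diagonal matrix. Constants in this proof may depend on $a$.

**Step I (construction).** For $l\ge3$, take the maps and the space $E_l$ from Lemma 6.2. Then $n_l=\dim E_l\ge\frac34\,2^l$. Choose uniformly random orthonormal bases of the spaces $E_l$, independently. Use disjoint groups of their elements as the columns of isometries $G_{l,t}:\mathbb R^{2^t}\to E_l$, $0\le t\le l-3$.

The basis of $E_l$ and the columns of the $F_{l,t}$ together form an orthonormal basis $\{b_k\}_{k\in I_l}$ of $\mathbb R^{I_l}$. On the levels below $3$, put $b_k=e_k$.

For each $t$, divide the levels $l\ge t+3$ into consecutive *windows*. A window $W$ that starts at level $t+j$ has length $\lceil(\log_2j)/(2a)\rceil$. With $\epsilon_W=2^{-a|W|}$, we have

$$1\le|W|\le j,\qquad\epsilon_W^{-1}\le2^a\sqrt j. \tag{6.5}$$

Let $i=\max W$. For each $r\le2^t$, call the set

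$$\{F_{i,t}e_r\}\cup\{G_{l,t}e_r:l\in W\}$$

a *cell*. Each remaining $b_k$ forms a cell by itself, so the cells partition the basis. In a nontrivial cell, put

$$f=F_{i,t}e_r,\qquad v=\sum_{l\in W}\sqrt{n_l/2^i}\;G_{l,t}e_r.$$

Then $f\perp v$ and $\|v\|\le\sqrt2$. Rotate the plane spanned by $f$ and $v$ so that $f$ is sent to $(f+\epsilon_Wv)/\|f+\epsilon_Wv\|$. These planes are mutually orthogonal. Let $R$ perform all the rotations and fix the orthogonal complement of the planes. Define the unitary matrix $U$ by $U^*e_k=Rb_k$. We call the row $Rf$ the *leading row* of its cell.

**Step II (membership of the class).** The span of each cell is invariant under $R$ and under every $Q_l$. On the span of a nontrivial cell, $\|R-I\|\le\sqrt2\,\epsilon_W$. A cell links distinct levels $l$ and $l'$ only if $|W|>|l-l'|$. Therefore

$$\|Q_{l'}UQ_l\|\le\sqrt2\,2^{-a|l-l'|}\qquad\text{for all }l,l'.$$

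Summing geometric series gives $\|P_N^\perp UP_M\|+\|P_N^\perp U^*P_M\|\lesssim(M/N)^a$. This proves (3.1), and (3.2) follows from (3.3).

**Step III (one window).** Fix $m=2^t$ and a window $W$ for $t$, starting at level $t+j$. Suppose that $h$ is orthogonal to its $m$ leading rows. By Lemma 6.2(i),

$$T_t\zeta+\epsilon_W\sum_{l\in W}\sqrt{n_l/2^i}\;G_{l,t}^*h_l=0,\qquad\|\zeta\|_{l^1}\le\sqrt{2m/2^i}\,\|h_i\|_{l^1}.$$

After rescaling, this is (6.1) with $z=\epsilon_W^{-1}\sqrt{2^i/m}\,\zeta$. By (6.5), $\|z\|_{l^1}\lesssim\sqrt j\,\|h_i\|_{l^1}$ and $\log(en/m)\lesssim j$. Write $h_W=\sum_{l\in W}h_l$. On the event of Lemma 6.1, we obtain $\|\Pi h_W\|\lesssim\sqrt{j/m}\,\|h_W\|_{l^1}$. Since $2^l\ge m$ on $W$, Lemma 6.2(ii) gives

$$\|h_W\|\lesssim\sqrt{j/m}\,\|h_W\|_{l^1}. \tag{6.6}$$

For each $t$, there are at most $m$ windows with $j\le m$. The union bound of §6.2 thus provides one choice of bases for which (6.6) holds whenever $m\ge m_0$ and $j\le m$.

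**Step IV (the sampling set).** Let $m=2^t$ be the least power of two with $m\ge C_0sL$, where $C_0\ge m_0$. The set $\Omega$ has two parts.

First, take all rows of all cells that meet a level $l\le t+2$. Since $R$ preserves the span of each cell, every kernel vector satisfies $P_{8m}h=0$. These levels contain $8m$ indices. For each $t'<t$, at most one window contains both level $t+2$ and a higher level, and it has length at most $t+2-t'$. The first part therefore has size at most

$$8m+\sum_{t'<t}2^{t'}(t+3-t')\le13m.$$

Second, take the leading rows of the windows for $t$ that start at a level below $\log_2M$. These windows have $j\le L\le m$. Those with $j\ge\sqrt L$ have length at least $(\log_2L)/(4a)$, so there are $\mathcal O(L/\log L)$ windows in all. Hence $|\Omega|\lesssim mL/\log L\lesssim sL^2/\log L$.

If $P_\Omega Uh=0$, summing (6.6) over these disjoint windows gives

$$\|P_Mh\|\lesssim\sqrt{L/m}\,\|h\|_{l^1}.$$

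For large $C_0$ this is (3.5), and Proposition 3.3(ii) completes the proof. $\square$

## 7 Appendix

*Proof of Lemma 6.1.* Write $\Phi(h,z)$ for the left-hand side of (6.1), and define a seminorm by $|(h,z)|^2=\|\Pi h\|^2+\|Tz\|^2$. The map $\Phi$ vanishes on the null space of this seminorm.

Fix $(h,z)$. The vector $\sqrt{n_l}\,G_l^*h_l$ has the distribution of $\|\Pi h_l\|P_m\theta_l$, where the $\theta_l$ are independent and uniform on the spheres of radius $\sqrt{n_l}$ in $\mathbb R^{n_l}$. Hence $\mathbb E\|\Phi(h,z)\|^2=|(h,z)|^2$. As a function of $(\theta_l)_{l\in W}$, the norm $\|\Phi(h,z)\|$ is Lipschitz with constant $\lambda=\|\Pi h\|/\sqrt m$.

The product of these spheres has Ricci curvature at least $1/3$. A $\lambda$-Lipschitz function on it therefore differs from its mean by more than $u$ with probability at most $2e^{-u^2/(6\lambda^2)}$ [17, Chapter 2]. In particular, the mean and root mean square of $\|\Phi(h,z)\|$ differ by $\mathcal O(\lambda)$. Thus, except with probability $Ce^{-cm}$,

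$$\tfrac78|(h,z)|\le\|\Phi(h,z)\|\le\tfrac98|(h,z)|.$$

On a subspace of dimension $k$, apply this to a $1/8$-net of the unit sphere of the seminorm, modulo its null space. The net can be chosen with at most $17^k$ points. Except with probability $C17^ke^{-cm}$, we obtain

$$\tfrac12|(h,z)|\le\|\Phi(h,z)\|\le2|(h,z)| \tag{7.1}$$

throughout the subspace.

Let $p=\lfloor\delta m/\log(en/m)\rfloor$ and $q=\lfloor\delta m\rfloor$, where $\delta>0$ is a small universal constant. If $p=0$, the lemma follows from $\|\Pi h\|\le\|h\|_{l^1}$. Otherwise,

$$\log\left[\binom np\binom{2m}q17^{p+q}\right]\lesssim\delta\log(1/\delta)\,m.$$

For small $\delta$, it follows that, except with probability $Ce^{-cm/2}$, (7.1) holds for all $p$-sparse $h$ and all $q$-sparse $z$.

Now let $\Phi(h,z)=0$. Order the entries by decreasing modulus, and split $h=\sum_{r\ge0}h^r$ and $z=\sum_{r\ge0}z^r$ into consecutive groups of $p$ and $q$ entries respectively. Then

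$$\tau:=\sum_{r\ge1}\big(\|h^r\|+\|z^r\|\big)\le\frac{\|h\|_{l^1}}{\sqrt p}+\frac{\|z\|_{l^1}}{\sqrt q}.$$

By (7.1), $\frac12\|\Pi h^0\|\le\|\Phi(h^0,z^0)\|\le2\tau$. Hence $\|\Pi h\|\le5\tau$, which proves the lemma. $\square$

*Proof of Lemma 6.2.* Kashin's theorem [15] provides isometries $K_t:\mathbb R^{2^t}\to\mathbb R^{2^{t+1}}$ with $\|K_tw\|_{l^1}\ge c2^{t/2}\|w\|$, where $c>0$ is universal. Divide $I_l$ into $2^{t+1}$ equal intervals. Let $\psi_{t,p}$ equal $2^{(t+1-l)/2}$ on the first half of the $p$th interval, the negative of this on the second half, and zero elsewhere. Set

$$F_{l,t}w=\sum_p(K_tw)_p\,\psi_{t,p}.$$

The vectors $\psi_{t,p}$ are discrete Haar functions, so these maps are isometries with orthogonal ranges. Part (i) holds with $T_t=K_t^*$ and $\zeta_p=\langle h,\psi_{t,p}\rangle$.

For part (ii), give $I_l$ the uniform probability measure. Let $f=\sum_tf_t$ with $f_t\in\operatorname{ran}(F_{l,t})$. The choice of $K_t$ gives $\|f_t\|_{L^1}\gtrsim\|f_t\|_{L^2}$. The $f_t$ are martingale differences, so the square function inequality in $L^{3/2}$ [9] and Minkowski's inequality give

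$$\|f\|_{L^{3/2}}\gtrsim\Big\|\Big(\sum_tf_t^2\Big)^{1/2}\Big\|_{L^{3/2}}\ge\Big(\sum_t\|f_t\|_{L^1}^2\Big)^{1/2}\gtrsim\|f\|_{L^2}.$$

Since $\|f\|_{L^{3/2}}\le\|f\|_{L^1}^{1/3}\|f\|_{L^2}^{2/3}$, we conclude that $\|f\|_{L^2}\lesssim\|f\|_{L^1}$. Equivalently, $\|f\|\lesssim2^{-l/2}\|f\|_{l^1}$. Taking $f=h-\Pi_lh$ gives

$$\|h-\Pi_lh\|\lesssim2^{-l/2}\|h\|_{l^1}+\|\Pi_lh\|,$$

which proves (ii). $\square$
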